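\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Optimal recovery of non-rational sources by nonnegative matrix factorization over rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Factorization over rational functions (R-NMF) is essentially unique when the sources are exactly rational and have enough distinct poles. In practice it is applied to noisy mixtures of signals that rational functions only approximate, and every mixture of such signals is well approximated too. We show that R-NMF still recovers the sources. Let each source be a generic function analytic outside its own unknown compact set, and let the mixtures be sampled at $m$ points in noise of fixed variance. If none of these sets is contained in another, least-squares R-NMF with penalized degrees recovers both factors with error $m^{-\gamma/2+o(1)}$, where $\gamma$ is an explicit harmonic measure. The sources may be strictly positive, and all their singularities may be shared. The result is sharp: the condition on the sets is necessary for identifiability, and no estimator has a better exponent, even if it knows the sets. We also give an algorithm that attains this exponent in time nearly linear in $m$ and polynomial in the rank.
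\end{abstract}

\begin{IEEEkeywords}
nonnegative matrix factorization, blind source separation, identifiability, rational approximation, Hankel operators, harmonic measure
\end{IEEEkeywords}

\section{Introduction}
Nonnegative Matrix Factorization (NMF) writes a data matrix as $Y\simeq AX^\top$ with nonnegative factors \cite{lee}. In blind source separation, the columns of $A$ are meant to be the signals that produced the data, so the factors must be identifiable. The usual guarantees require many zero entries \cite{fu,gillis}, which smooth spectra rarely have. Restricting the columns of $A$ to polynomials or splines \cite{debalsPoly,splines} removes noise, but not the ambiguity, since a linear space that contains the sources also contains their mixtures.

Rational functions of bounded degree do not form a linear space. NMF over rational functions, R-NMF, was introduced in \cite{hier}. Hautecoeur, De Lathauwer, Gillis and Glineur \cite{source} proved that it is essentially unique, given enough samples, when every group of two or more sources has more unshared poles than the degree of one denominator. Their theorem refines a result of Debals, Van Barel and De Lathauwer \cite{lowner}. Generic uniqueness from few samples is proved in \cite{domanov}, and shared poles are studied for sums of exponentials in \cite{govind}.

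These theorems assume that the sources belong exactly to a family with finitely many parameters. The reason for using rational functions, however, is that they approximate many other signals well, such as the reflectance spectra unmixed in \cite{source}. Uniqueness does not pass to such signals by continuity. At a fixed degree the model is biased. As the degree grows, the mixtures of analytic sources are approximated exponentially well, just like the sources, and the margin that separates them vanishes. To our knowledge, no recovery guarantee for R-NMF covers this situation.

We settle the question for generic analytic sources, as defined in Section~\ref{sec:model}. The poles of source $j$ are replaced by a compact set $K_j$ of singularities. In Section~\ref{sec:degree} we bound the degree needed to approximate a mixture, uniformly over the mixing weights. In Section~\ref{sec:recovery} we deduce the main result, Theorem~\ref{thm:main}: \emph{R-NMF recovers the sources from noisy samples as soon as no $K_i$ is contained in another $K_j$}. Theorem~\ref{thm:lower} shows that its exponent of convergence is optimal, so that, at this scale, nothing is lost by not knowing the sets. Section~\ref{sec:algo} gives an algorithm with the same exponent that uses only linear algebra.

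Separating sources by minimizing their complexity is an old idea \cite{pajunen,zibulevsky}. So is separating Gaussian sources through differences in their covariances \cite{sobi,pham}, which are usually estimated from a long record; here we see one analytic path of each source on a fixed interval. Our use of products of Hankel singular values follows Parfenov \cite{parfenov} and Prokhorov \cite{prokhorov}. The exponent we obtain is the one known to govern analytic continuation from noisy data \cite{demanet,trefethen}.

\section{R-NMF of analytic signals}\label{sec:model}
Let $T=[-1,1]$, and let $\bm\tau$ consist of $m$ points that cut $T$ into intervals of length $O(1/m)$. For matrices with $m$ rows we write $\langle U,V\rangle_m=\operatorname{tr}(U^\top V)/m$, with norm $\|\cdot\|_m$, and we identify a function with its vector of samples. The supremum norm on a set $E$ is $\|\cdot\|_E$. The data are
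\begin{equation}\label{eq:data}
Y=AX^\top+Z,\qquad A_{:j}=s_j(\bm\tau),\quad j=1,\dots,r.
\end{equation}
Here $r\ge2$, the matrix $X\in\R_+^{n\times r}$ has rank $r$ and columns that sum to one, and the entries of $Z$ are independent $N(0,\nu^2)$ variables with $\nu>0$. We let $m\to\infty$ with the sources, $X$ and $\nu$ fixed. In particular $n=r$ observations are allowed. Throughout,
\[
L=\tfrac12\log m,\qquad\text{so that}\qquad e^{-L}=m^{-1/2}.
\]

The degree of a rational function is the larger of the degrees of its numerator and denominator. Let $\mathcal F^d$ be the set of real rational functions of degree at most $d$ that are finite and nonnegative on $T$. As there is no true degree, we let the data choose it.

\begin{definition}[\textbf{R-NMF with penalized degrees}]\label{def:rnmf}
With $\lambda=(\log m)^2/m$, minimize
\begin{equation}\label{eq:rnmf}
\|Y-\hat A\hat X^\top\|_m^2+\lambda\sum_{j=1}^r d_j
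\end{equation}
over integers $d_j\ge0$, columns $\hat A_{:j}=R_j(\bm\tau)$ with $R_j\in\mathcal F^{d_j}$, and $\hat X\in\R_+^{n\times r}$ with columns that sum to one. A \textbf{solution} is any feasible point whose cost is within $\lambda$ of the infimum.
\end{definition}

For fixed degrees this is the least-squares problem of \cite{source}, with one degree per column. A common degree is treated in Corollary~\ref{cor:common}.

We locate singularities through $J(w)=(w+1/w)/2$, which maps the unit disc $\D$ conformally onto $\overline\C\setminus T$.

\begin{definition}[\textbf{Singular set}]
A singular set is a nonempty compact set $K\subset\D$, symmetric about the real axis, whose complement is connected and regular for the Dirichlet problem. We denote by $\cA(K)$ the space of functions holomorphic on $\overline\C\setminus J(K)$ and real on $T$.
\end{definition}

Symmetric finite unions of disjoint closed discs and arcs are examples. Every real analytic function on $T$ belongs to some $\cA(K)$. A function of $\cA(K)$ may have far fewer singularities than $K$ allows, so some notion of genericity is needed. We define it with the elementary line shapes
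\[
\ell_p(t)=\frac{2(t-p)}{1-2pt+p^2}=2\sum_{k\ge1}p^{k-1}T_k(t),\qquad p\in\D,
\]
where $T_k$ are the Chebyshev polynomials. The only pole of $\ell_p$ is $J(p)$.

\begin{definition}[\textbf{Generic sources}]\label{def:generic}
Let $K_1,\dots,K_r$ be singular sets and let $u_j\in\cA(K_j)$ be arbitrary. Take points $p_{jk}\in K_j$, $k\ge1$, and summable amplitudes $a_{jk}>0$, $k\ge0$. Assume that, for some $b,c,C>0$ and all $k\ge1$, we have $a_{jk}\ge ck^{-b}$ and every point of $K_j$ is within $Ck^{-1/b}$ of $\{p_{j1},\dots,p_{jk}\}$. The sources are
\begin{equation}\label{eq:generic}
s_j=u_j+a_{j0}\xi_{j0}+\sum_{k\ge1}a_{jk}\big(\xi_{jk}\ell_{p_{jk}}+\bar\xi_{jk}\ell_{\bar p_{jk}}\big),
\end{equation}
where the $\xi_{jk}$ are independent standard Gaussian variables, real for $k=0$ and complex for $k\ge1$, and independent of $Z$.
\end{definition}

Such points exist for every $K_j$, and $s_j\in\cA(K_j)$ almost surely. Since the $u_j$ are arbitrary, an almost sure statement about \eqref{eq:generic} holds for almost every element of $\prod_j\cA(K_j)$ in the sense of prevalence \cite{hunt}. The amplitudes can be scaled down at will. If the $u_j$ are positive on $T$, the probability that the sources are positive tends to one under this scaling. We assume \eqref{eq:generic} from now on.

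Let $\omega_j$ be the continuous function on $\overline\D$ that equals $1$ on $K_j$, vanishes on the unit circle, and is harmonic in between. The exponents in our results are
\begin{equation}\label{eq:gamma}
\gamma_{ij}=\max_{w\in K_i}\big(1-\omega_j(w)\big)\in[0,1),\qquad\gamma=\min_{i\ne j}\gamma_{ij}.
\end{equation}
Thus $\gamma_{ij}$ is the largest probability that a Brownian motion started in $J(K_i)$ reaches $T$ before $J(K_j)$. Since $\D\setminus K_j$ is connected, $\omega_j<1$ outside $K_j$. Hence \emph{$\gamma>0$ if and only if no $K_i$ is contained in another $K_j$}.

This condition is necessary for identifiability in these classes. If $K_i\subset K_j$ and the sources are positive, replace $s_j$ by $s_j-ts_i$ and $X_{:i}$ by $X_{:i}+tX_{:j}$, and rescale. For small $t>0$ this changes neither the product, nor the signs, nor the classes $\cA(K_j)$.

\section{Rational degree of a mixture}\label{sec:degree}
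Fix $\rho<1$ such that all the $K_j$ lie in $|w|<\rho$. Constants $c,C>0$ may change from line to line. They may depend on the fixed objects of the model and on an auxiliary $\epsilon$, but not on $m$, on degrees or on mixing weights. Terms $o(\cdot)$ are obtained by letting $\epsilon\to0$ slowly. We write $s_\beta=\sum_j\beta_js_j$.

\subsection{Existing results}
Let $[z,w]=|z-w|/|1-\bar wz|$. A Blaschke product of degree $N$ is a function $B(w)=\prod_{a=1}^N(w-z_a)/(1-\bar z_aw)$ with $z_a\in\D$. Let $\capa(K)$ be the capacity of a compact set $K\subset\D$ for the Green kernel $\log(1/[z,w])$. It is the mass of the equilibrium measure of $K$, normalized so that its potential has supremum $1$. For $K_j$ this potential is $\omega_j$, and we put $\kappa_j=\capa(K_j)$. We use standard potential theory \cite{safftotik} and the two classical limits \cite{tsuji,fishersaff}
\begin{equation}\label{eq:tsuji}
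\lim_{N\to\infty}\Big(\max_{z_1,\dots,z_N\in K_j}\prod_{a\ne b}[z_a,z_b]\Big)^{1/N^2}
=\lim_{N\to\infty}\Big(\min_{\deg B=N}\|B\|_{K_j}\Big)^{1/N}=e^{-1/\kappa_j}.
\end{equation}

For $f$ continuous on $T$, define
\[
\Lambda_f(\varphi)=\frac1{2\pi\mathrm i}\oint_{|w|=1}f(J(w))\varphi(w)\,dw.
\]
If $f=c_0+2\sum_{k\ge1}c_kT_k$, then $\Lambda_f(w^k)=c_{k+1}$. In particular $\Lambda_{\ell_p}(\varphi)=\varphi(p)$. If $f\in\cA(K)$ and $U\subset\D$ is a neighborhood of $K$, we can move the contour into $U$. On holomorphic functions, $\Lambda_f$ is therefore integration against a finite complex measure with compact support in $U$.

The Hankel matrix $H_f=(c_{a+b+1})_{a,b\ge0}$ represents the bilinear form $\Lambda_f(\varphi_1\varphi_2)$ on the Hardy space $H^2$. We have $\|H_f\|\le\|f\|_T$, and $H_f$ has rank at most $d$ when $f$ is rational of degree $d$. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. For a real polynomial $P$ of degree $M$ and any $d\ge0$, there is a real rational $R$ of degree at most $d$ with
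\begin{equation}\label{eq:glover}
\|P-R\|_T\le4\sum_{k>d}\sigma_k(H_P)\le4M\sigma_{d+1}(H_P).
\end{equation}
This is the error bound for balanced truncation \cite{glover,alsaggaf}, applied to $F(w)=\sum_{k\ge1}c_kw^{-k}$ in the identity $P(J(w))=c_0+F(w)+F(1/w)$. We therefore measure the degree of $f$ at accuracy $e^{-x}$ by
\[
\cN(f,x)=\#\{k:\sigma_k(H_f)>e^{-x}\}.
\]

For $f\in\cA(K)$, the best error at degree $d$ is at most $e^{-2d/\capa(K)+o(d)}$ along a subsequence \cite{parfenov,prokhorov}. For algebraic and related functions this is the exact rate, with $K$ an extremal cut \cite{gonchar,bsy}; see \cite{rakhmanov} for a survey. These results concern one fixed function. We need a lower bound that is uniform over all mixtures, including those with weights that are exponentially small in the degree.

\subsection{Uniform bounds for generic sources}
We start with three short lemmas. Put $|\varphi|_j=\max_{k\ge1}a_{jk}|\varphi(p_{jk})|$, so that $|\varphi|_j\le C\|\varphi\|_{K_j}$.

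\begin{lemma}\label{lem:bw}
For every $\epsilon>0$ there are a neighborhood $U_j\subset\{|w|<\rho\}$ of $K_j$ and a nonrandom constant $C$ such that $\|\varphi\|_{U_j}\le Ce^{\epsilon N}|\varphi|_j$ for every $N$ and every rational $\varphi$ of degree at most $N$ without poles in $\D$.
\end{lemma}
\begin{proof}
Let $g$ be the Green function of $\overline\C\setminus K_j$. By the maximum principle, $\log|\varphi|\le\log\|\varphi\|_{K_j}+\sum_qg(\cdot,q)$, where $q$ runs over the poles of $\varphi$. By regularity and Harnack's inequality, $g(w,q)\to0$ as $w\to K_j$, uniformly in $|q|\ge1$. Given $\eta>0$, we thus have $|\varphi|\le e^{\eta N}\|\varphi\|_{K_j}$ on a fixed neighborhood $U_j$.

By Cauchy's estimate, $\varphi$ has Lipschitz constant $Ce^{\eta N}\|\varphi\|_{K_j}$ on $K_j$. So $|\varphi(p_{jk})|\ge\|\varphi\|_{K_j}/2$ for some $k\le Ce^{b\eta N}$, and for this $k$ we have $a_{jk}\ge ce^{-b^2\eta N}$. Take $\eta=\epsilon/(1+b^2)$.
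\end{proof}

\begin{lemma}\label{lem:blaschke}
Let $B$ be a Blaschke product and $x\ge0$.
\begin{itemize}
\item[(a)] If $K\subset\D$ is compact and $\|B\|_K\le e^{-x}$, then $\deg B\ge x\capa(K)$.
\item[(b)] If $0<\epsilon<\gamma_{ij}$, there is $\eta>0$, independent of $B$ and $x$, such that $\|B\|_{K_j}\le e^{-x}$ and $\|B\|_{K_i}\le e^{-(1-\gamma_{ij}+\epsilon)x}$ together imply $\deg B\ge(\kappa_j+\eta)x$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), integrate $\log(1/|B|)$ against the equilibrium measure of $K$. Each zero contributes at most $1$.

For (b), the function $h=\log(1/|B|)-x\omega_j$ is superharmonic on the domain $\D\setminus K_j$, and nonnegative by the minimum principle. Its mean on $|w|=\rho$ is at most $(\deg B-\kappa_jx)\log(1/\rho)$. The compact set
\[
E=\{w\in K_i:\omega_j(w)\le1-\gamma_{ij}+\epsilon/2\}
\]
is disjoint from $K_j$. It contains a nonempty relatively open subset of the regular set $K_i$, so it is not polar. On $E$ we have $h\ge\epsilon x/2$. Hence $h$ dominates $\epsilon x/2$ times the equilibrium potential of $E$ in $\D\setminus K_j$. This potential is a fixed positive superharmonic function, so the mean of $h$ on $|w|=\rho$ is at least $cx$.
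\end{proof}

\begin{lemma}\label{lem:small}
Let $\xi_1,\dots,\xi_N$ be independent standard complex Gaussian variables. Let $P$ be a polynomial of degree at most one in each of $\xi_1,\bar\xi_1,\dots,\xi_N,\bar\xi_N$, and let $P_*\ne0$ be the coefficient of $\xi_1\cdots\xi_N$. Then $\mathbb E|P|^{-1/4}\le C^N|P_*|^{-1/4}$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Write $P=P_1\xi_N+P_2\bar\xi_N+P_3+P_4|\xi_N|^2$ and $\xi_N=|\xi_N|\zeta$, with $\zeta$ uniform on the unit circle. When $P_1\ne0$, we have $|P|=|P_1||\xi_N||\zeta-z'||\zeta-z''|$, where $z'$ and $z''$ do not depend on $\zeta$. Both $\mathbb E|\xi_N|^{-1/4}$ and $\sup_z\mathbb E|\zeta-z|^{-1/2}$ are finite. By Cauchy--Schwarz, the mean of $|P|^{-1/4}$ over $\xi_N$ is at most $C|P_1|^{-1/4}$. Apply induction to $P_1$.
\end{proof}

The next lemma is the main step. It shows that the degree of a mixture is large enough to build one Blaschke product that is small on the singular sets of all its components.

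\begin{lemma}\label{lem:degree}
Almost surely, for every $\epsilon\in(0,1)$ and all large $x$:
\begin{itemize}
\item[(a)] $\cN(s_j,x)\le(\kappa_j/2+\epsilon)x$ for every $j$;
\item[(b)] for every $\beta\in[-1,1]^r$ there is a Blaschke product $B$ with
\[
\deg B\le\cN(s_\beta,x)+\epsilon x,\qquad|\beta_i|\,\|B\|_{K_i}^2\le e^{-(1-\epsilon)x}\quad\text{for all }i.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $H=H_{s_\beta}$ and $\sigma_k=\sigma_k(H)$. For $x\ge1$ define
\begin{align*}
\Phi(\beta,x)&=\sum_k\log^+(e^x\sigma_k)=\max_{N\ge0}\log\big(e^{Nx}\sigma_1\cdots\sigma_N\big),\\
W(\beta,x)&=\max\ \log\Big(e^{Nx}\prod_{a=1}^N|\beta_{j_a}|\prod_{a\ne b}[z_a,z_b]\Big).
\end{align*}
The second maximum is over $N\ge0$, labels $j_a$ and points $z_a\in K_{j_a}$. Since $[z,w]$ is bounded away from $1$ for $|z|,|w|\le\rho$, it is attained, and only with $N=O(x)$. We claim that, almost surely,
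\begin{equation}\label{eq:claim}
\sup_{\beta\in[-1,1]^r}|\Phi(\beta,x)-W(\beta,x)|=o(x^2).
\end{equation}

Take $U_j$ from Lemma~\ref{lem:bw}. As a function of one of the points, $\prod_{a\ne b}[z_a,z_b]$ is a constant times the modulus of a Blaschke product of degree $2N-2$. We may thus apply that lemma to one point after the other. For any $z_a\in U_{j_a}$, this gives points $p_a=p_{j_ak_a}$, with amplitudes $\alpha_a=a_{j_ak_a}$, such that
\begin{equation}\label{eq:move}
\prod_{a\ne b}[z_a,z_b]\le(Ce^{2\epsilon N})^N\prod_a\alpha_a\prod_{a\ne b}[p_a,p_b].
\end{equation}

\emph{Upper bound.} Let $k_z=(1,z,z^2,\dots)^\top$. Then $H=\sum_j\beta_j\int k_zk_z^\top d\mu_j(z)$, where $\mu_j$ is a finite measure on $U_j$. The exterior power $\bigwedge^NH$, whose norm is $\sigma_1\cdots\sigma_N$, is $1/N!$ times the corresponding $N$-fold integral of $vv^\top$, with $v=k_{z_1}\wedge\dots\wedge k_{z_N}$. Cauchy's determinant gives
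\begin{equation}\label{eq:cauchy}
\|v\|^2=\det\Big(\frac1{1-z_a\bar z_b}\Big)_{a,b}=\prod_a\frac1{1-|z_a|^2}\prod_{a\ne b}[z_a,z_b].
\end{equation}
Therefore
\[
\sigma_1\cdots\sigma_N\le C^N\sup_{j_a,\ z_a\in U_{j_a}}\prod_a|\beta_{j_a}|\prod_{a\ne b}[z_a,z_b].
\]
For one fixed choice of neighborhoods, this shows that the maximum in $\Phi$ is also attained only with $N=O(x)$. Together with \eqref{eq:move}, it gives $\Phi\le W+O(\epsilon x^2)$ for large $x$. The implied constants do not depend on $\epsilon$ or $\beta$.

\emph{Lower bound.} Fix $\beta$ and $x$, and apply \eqref{eq:move} to a maximizer of $W$. The points $p_a$ are nonrandom and distinct, so the variables $\xi_a=\xi_{j_ak_a}$ are independent. Condition on all the other variables in \eqref{eq:generic}. Then
\[
H=H_0+\sum_{a=1}^N\beta_{j_a}\alpha_a\big(\xi_ak_{p_a}k_{p_a}^\top+\bar\xi_ak_{\bar p_a}k_{\bar p_a}^\top\big)
\]
with $H_0$ fixed. Let $S$ be an isometry from $\C^N$ onto the span of the $k_{p_a}$, and put $P=\det(S^*H\bar S)$. We have $|P|\le\sigma_1\cdots\sigma_N$. Each of $\xi_a,\bar\xi_a$ multiplies a matrix of rank one, so $P$ has the form required in Lemma~\ref{lem:small}. By \eqref{eq:cauchy},
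\[
|P_*|=\big|\det(S^*k_{p_1},\dots,S^*k_{p_N})\big|^2\prod_a|\beta_{j_a}|\alpha_a\ \ge\ \prod_a|\beta_{j_a}|\alpha_a\prod_{a\ne b}[p_a,p_b].
\]
Markov's inequality gives $|P|\ge e^{-\epsilon x^2}|P_*|$ outside an event of probability $C^Ne^{-\epsilon x^2/4}$. Outside this event, $\Phi\ge W-O(\epsilon x^2)$ for large $x$. These probabilities are summable over integers $x$ and over the $e^{O(x)}$ points $\beta$ of the grid $[-1,1]^r\cap e^{-2x}\mathbb Z^r$. By Borel--Cantelli, the bound almost surely holds on these grids for all large integers $x$.

Moving $\beta$ by $e^{-2x}$ in each coordinate changes each $\sigma_k$ by $O(e^{-2x})$, and thus $\Phi$ by $O(xe^{-x})$. The same holds for $W$, because a maximizer only uses labels with $|\beta_j|\ge e^{-x}$. Moving $x$ by at most $1$ changes both by $O(x)$. This proves \eqref{eq:claim}.

\emph{Proof of (a).} For the $j$th unit vector $e_j$, \eqref{eq:tsuji} gives $W(e_j,x)=\kappa_jx^2/4+o(x^2)$. So for every $\eta>0$,
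\[
\eta x\,\cN(s_j,x)\le\Phi(e_j,(1+\eta)x)-\Phi(e_j,x)=\kappa_j(2\eta+\eta^2)x^2/4+o(x^2).
\]
Take $\eta$ small.

\emph{Proof of (b).} Put $x'=(1-\epsilon)x$. Let $z_1,\dots,z_N$ be a maximizer for $W(\beta,x')$, and let $B$ have these zeros. Adding a point $z\in K_i$ with label $i$ cannot increase the value, so $e^{x'}|\beta_i||B(z)|^2\le1$. Using the same points for $W(\beta,x)$, and then \eqref{eq:claim}, we get
\[
\epsilon xN\le W(\beta,x)-W(\beta,x')=\Phi(\beta,x)-\Phi(\beta,x')+o(x^2)\le\epsilon x\,\cN(s_\beta,x)+o(x^2).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:degree}(b) and~\ref{lem:blaschke}(a) show that $\cN(s_\beta,x)\to\infty$ for $\beta\ne0$. The sources are thus almost surely linearly independent. By compactness, for every unit vector $\beta$ we then have $|s_\beta|\ge c$ on an interval of length $c$. Hence, for large $m$,
\begin{equation}\label{eq:rank}
\sigma_r(AX^\top)\ge c\sqrt m.
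\end{equation}

\section{Recovery of the sources}\label{sec:recovery}
\subsection{Convergence of R-NMF}
A rational function can fit the samples and still have large spikes between them. The following lemma shows that such spikes do not help it to save degrees.

\begin{lemma}\label{lem:samples}
Fix $C_0$. Let $\beta\in[-1,1]^r$ and $e^{-L}\le\delta\le e^{-L/2}$. If a real rational function $R$ of degree at most $d\le C_0L$, without poles on $T$, satisfies $\|s_\beta-R\|_m\le\delta$, then $\sigma_{d+1}(H_{s_\beta})\le\delta e^{O(\sqrt L)}$, uniformly in $\beta$, $\delta$ and $R$.
\end{lemma}
\begin{proof}
Put $f=s_\beta$ and $\Delta=L^4\delta$. By analyticity there is a polynomial $P$ of degree $O(L)$ with $\|f-P\|_T\le e^{-L}$. The set $E=\{t\in T:|R(t)-P(t)|>\Delta\}$ consists of $O(L)$ intervals and contains at most $4mL^{-8}$ sampling points. Its length is therefore $O(L^{-8})$, and $\{\theta\in[0,2\pi]:\cos\theta\in E\}$ has measure $O(L^{-4})$. Outside this set of angles, the function
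\[
u(\theta)=\log^+\frac{|(f-R)(\cos\theta)|}{2\Delta}
\]
vanishes.

Write $R=h/g$ with $\|g\|_T=1$. Since $|h|\le C$ on $T\setminus E$, the Remez inequality gives $\|h\|_T\le e^{O(L)}$. Factoring $g$ over its zeros $z$ gives
\[
\log\frac1{|g(\cos\theta)|}\le\sum_z\log\frac{1+|z|}{|\cos\theta-z|},
\]
and each term is bounded in $L^2(d\theta)$, uniformly in $z$. So $u$ has mean square $O(L^2)$. By Cauchy--Schwarz its mean is $O(1/L)$, hence at most $1$ for large $m$.

Let $\psi$ be the outer function with modulus $e^{-u}$ on the unit circle. There $|\psi\cdot(f-R)\circ J|\le2\Delta$, and in $\D$ we have $1\le|1/\psi(w)|\le e^{2/(1-|w|)}$. Let $q$ be the Taylor polynomial of $1/\psi$ of degree $M=\lceil C_1L\rceil$. Cauchy's estimates on the circle of radius $1-M^{-1/2}$ give $\|q\|_\D\le e^{O(\sqrt L)}$. On the circle of radius $(1+\rho)/2$ they give $|1-\psi q|\le e^{-L}$ for $|w|\le\rho$, if $C_1$ is large. Now split
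\[
\Lambda_f(\varphi_1\varphi_2)=\Lambda_R(\psi q\varphi_1\varphi_2)+\Lambda_{f-R}(\psi q\varphi_1\varphi_2)+\Lambda_f\big((1-\psi q)\varphi_1\varphi_2\big).
\]
The first form has rank at most $d$, the second has norm at most $2\Delta\|q\|_\D$, and the third has norm $O(e^{-L})$.
\end{proof}

We also need a standard bound on the noise, proved in the Appendix.

\begin{lemma}\label{lem:noise}
Almost surely, for large $m$, every column $z$ of $Z$, every $d\ge0$ and every real rational $R$ of degree at most $d$ without poles on $T$ satisfy $|\langle z,R\rangle_m|\le C\sqrt{(d+1)L/m}\,\|R\|_m$.
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that no $K_i$ is contained in another $K_j$. Almost surely on the event that the sources are nonnegative on $T$, every sequence of solutions of \eqref{eq:rnmf} satisfies, after a permutation of the columns,
\begin{equation}\label{eq:rate}
\|\hat A-A\|_m+\|\hat X-X\|_F\le m^{-\gamma/2+o(1)}.
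\end{equation}
More precisely, $\|\hat A-AQ\|_m\le m^{-1/2+o(1)}$ for a matrix $Q\to I$ with $|Q_{ij}|\le m^{-\gamma_{ij}/2+o(1)}$ for $i\ne j$. The selected degrees are $d_j=(\kappa_j/4+o(1))\log m$.
\end{theorem}
\begin{proof}
\emph{Step 1: a competitor.} Put $x=L+\sqrt L$ and $d_j^\circ=\cN(s_j,x)$. Approximate $s_j$ within $e^{-x}$ by a polynomial $P$ of degree $O(L)$. Then $\sigma_{d_j^\circ+1}(H_P)\le2e^{-x}$, so \eqref{eq:glover} gives a rational approximant of $s_j$ with uniform error $O(Le^{-x})$. Adding a constant of this size makes it nonnegative. By Lemma~\ref{lem:degree}(a), we obtain a feasible pair $(A^\circ,X)$ with
\[
\|A^\circ-A\|_m\le e^{-L},\qquad D^\circ:=\sum_jd_j^\circ\le\frac L2\sum_j\kappa_j+o(L).
\]

\emph{Step 2: fit and total degree.} Let $D=\sum_jd_j$ and $E=\hat A\hat X^\top-A^\circ X^\top$. Each column of $E$ is rational of degree at most $D+D^\circ$. Comparing the two costs and using Lemma~\ref{lem:noise},
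\begin{align*}
\|E\|_m^2+\lambda D&\le\lambda(D^\circ+1)+2\langle Z+(A-A^\circ)X^\top,E\rangle_m\\
&\le\lambda(D^\circ+1)+\tfrac12\|E\|_m^2+C(D+D^\circ+1)L/m.
\end{align*}
Since $L/m=o(\lambda)$, this gives
\begin{equation}\label{eq:fit}
D\le\frac L2\sum_j\kappa_j+o(L),\qquad\|\hat A\hat X^\top-AX^\top\|_m=O(\delta),\quad\delta:=L^{3/2}e^{-L}.
\end{equation}

\emph{Step 3: conditioning.} The columns of $\hat A$ are nonnegative and their sum is $\hat A\hat X^\top\mathbf 1$. So $\|\hat A\|_m\le C$, and $\hat X$ is bounded too. By \eqref{eq:rank} and \eqref{eq:fit}, it follows that $\sigma_r(\hat X)\ge c$ and $\sigma_r(\hat A)\ge c\sqrt m$. With $Q=X^\top\hat X(\hat X^\top\hat X)^{-1}$, \eqref{eq:fit} and then \eqref{eq:rank} yield
\begin{equation}\label{eq:Q}
\|\hat A-AQ\|_m=O(\delta),\qquad\|X^\top-Q\hat X^\top\|_F=O(\delta).
\end{equation}
Both $Q$ and $Q^{-1}$ are bounded. Expanding $\det Q$, we can permute the columns so that $|Q_{jj}|\ge c$ for all $j$.

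\emph{Step 4: each column needs its full share of the degree.} Apply Lemma~\ref{lem:samples} to $Q_{:j}$ and $R_j$, both divided by a fixed large constant. Then apply Lemma~\ref{lem:degree}(b) with $x=L-O(\sqrt L)$. Squaring the Blaschke product it provides, we get $B_j$ with
\begin{equation}\label{eq:Bj}
\deg B_j\le2d_j+o(L),\qquad|Q_{ij}|\,\|B_j\|_{K_i}\le e^{-L+o(L)}\quad\text{for all }i.
\end{equation}
For $i=j$ this says that $\|B_j\|_{K_j}\le e^{-L+o(L)}$. By Lemma~\ref{lem:blaschke}(a), $2d_j\ge\kappa_jL-o(L)$. In view of \eqref{eq:fit}, we conclude that $2d_j=\kappa_jL+o(L)$ for every $j$.

\emph{Step 5: no degree is left for other sources.} We now know that $\deg B_j\le\kappa_jL+o(L)$. Lemma~\ref{lem:blaschke}(b) forces $\|B_j\|_{K_i}\ge e^{-(1-\gamma_{ij})L-o(L)}$ for $i\ne j$. By \eqref{eq:Bj}, $|Q_{ij}|\le e^{-\gamma_{ij}L+o(L)}$. The columns of $X$ and $\hat X$ sum to one, so \eqref{eq:Q} gives $Q\mathbf 1=\mathbf 1+O(\delta)$. Hence $\|Q-I\|\le e^{-\gamma L+o(L)}$, and \eqref{eq:rate} follows from \eqref{eq:Q}.
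\end{proof}

\begin{corollary}\label{cor:common}
Impose $d_1=\dots=d_r$ in \eqref{eq:rnmf}. If
\[
\gamma'=1-\frac{\max_j\kappa_j}{\min_{i\ne j}\capa(K_i\cup K_j)}>0,
\]
then \eqref{eq:rate} holds, in the same almost sure sense, with $\gamma'$ in place of $\gamma$.
\end{corollary}
\begin{proof}
Give the competitor the common degree $\max_jd_j^\circ$. Step 2 then gives $2d_j\le L\max_k\kappa_k+o(L)$, and Step 3 and \eqref{eq:Bj} are unchanged. If $i\ne j$ and $|Q_{ij}|\ge e^{-\eta L}$ with $0\le\eta<1$, then $\|B_j\|_{K_i\cup K_j}\le e^{-(1-\eta)L+o(L)}$. Lemma~\ref{lem:blaschke}(a) gives $\eta\ge\gamma'-o(1)$. Conclude as in Step 5.
\end{proof}

The corollary is the analogue of \cite[Theorem 1]{source}, with capacity in place of the number of poles. Note that nonnegativity, which is not needed in the exact theory, is used here in Step 3. It excludes factorizations with large terms that nearly cancel.

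\subsection{Optimality of the exponent}
We now show that each exponent $\gamma_{ij}$ is optimal, in the same probabilistic model, even when only one parameter of $X$ is unknown.

\begin{theorem}\label{thm:lower}
Fix $i\ne j$. In \eqref{eq:data}, replace $X_{:i}$ by $X_{:i}+tX_{:j}$, where $t$ is uniform on $[0,1]$ and independent of everything else. Let $\hat t$ be any estimator based on $Y$. It may also use $X$, $\nu$, all the deterministic objects of Definition~\ref{def:generic}, and all the sources except $s_j$. Then, for every $\eta>\gamma_{ij}$,
\[
\mathbb P\big(|\hat t-t|\le m^{-\eta/2}\big)\to0.
\]
\end{theorem}
\begin{proof}
Condition on the sources other than $s_j$. Subtracting the known terms from $Y$ leaves $(s_j+ts_i)(\bm\tau)X_{:j}^\top+Z$. A sufficient statistic is thus $y=(s_j+ts_i)(\bm\tau)+z$, where $z$ is white noise of variance $\nu_1^2=\nu^2/\|X_{:j}\|^2$. Given $t$, the vector $y$ is Gaussian with mean $(u_j+ts_i)(\bm\tau)$ and a known covariance $\Sigma$. Observing it is equivalent to observing one variable $N(t,\mathcal I^{-2})$, where
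\[
\mathcal I^2=s_i(\bm\tau)^\top\Sigma^{-1}s_i(\bm\tau)=\max_{\|v\|_m=1}\frac{\langle v,s_i\rangle_m^2}{V(v)^2}
\]
and $V(v)^2$ is the variance of $\langle v,y\rangle_m$ given $t$.

Fix $v$ with $\|v\|_m=1$ and put $\varphi(w)=\langle v,\ell_w\rangle_m$. This function is holomorphic in $\D$, with $|\varphi(w)|\le2/(1-|w|)$. By \eqref{eq:generic},
\[
V^2=\nu_1^2e^{-2L}+a_{j0}^2\langle v,1\rangle_m^2+2\sum_{k\ge1}a_{jk}^2|\varphi(p_{jk})|^2.
\]
A Taylor polynomial of degree $O(L)$ approximates $\varphi$ within $e^{-L}$ on $|w|\le\rho$. Applying Lemma~\ref{lem:bw} to it gives $\|\varphi\|_{K_j}\le e^{o(L)}V$, uniformly in $v$.

Let $0<\epsilon<1-\gamma_{ij}$. Choose $\rho'\in(\rho,1)$ with $\omega_j\le\epsilon/2$ on $|w|=\rho'$, and put $C'=2/(1-\rho')$. The maximum principle gives the two-constants inequality
\[
|\varphi(w)|\le C'\big(\|\varphi\|_{K_j}/C'\big)^{\omega_j(w)-\epsilon/2},\qquad|w|\le\rho'.
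\]
On a neighborhood of $K_i$ the exponent is at least $1-\gamma_{ij}-\epsilon$. If $c_0$ is the constant Chebyshev coefficient of $s_i$, we get
\[
|\langle v,s_i\rangle_m|=|c_0\langle v,1\rangle_m+\Lambda_{s_i}(\varphi)|\le CV+e^{o(L)}V^{1-\gamma_{ij}-\epsilon}.
\]
As $V\ge\nu_1e^{-L}$, we conclude that $\mathcal I\le e^{\gamma_{ij}L+o(L)}$.

Finally, let $g$ be the density of $N(0,\mathcal I^{-2})$. For every estimator and every $h>0$, the conditional probability that $|\hat t-t|\le h$ is at most
\[
2h\int_\R\sup_{0\le t\le1}g(\theta-t)\,d\theta=2h\big(1+\mathcal I/\sqrt{2\pi}\big).
\]
This tends to zero for $h=e^{-\eta L}$. Dominated convergence removes the conditioning.
\end{proof}

The normalized column $(X_{:i}+tX_{:j})/(1+t)$ determines $t$ in a Lipschitz way, and Theorem~\ref{thm:main} applies for each $t$. An unknown permutation costs only a factor $r$ in the probability. The conclusion also survives conditioning on nonnegative sources, when this event has positive probability. Hence no method can replace $\gamma$ in \eqref{eq:rate} by a larger number.

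\section{An algorithm with the optimal exponent}\label{sec:algo}
Problem \eqref{eq:rnmf} is not convex. However, the proof of Theorem~\ref{thm:main} identifies each source through one Blaschke product, which matters only up to factors $e^{o(L)}$. A short list of candidates therefore suffices. With $\bar L=\lceil L\rceil$ and $k_0=\lceil\sqrt{\log\bar L}\rceil$, let
\[
\cB=\big\{B_0^k:\ 1\le k\le\bar L^2,\ \deg B_0\le k_0,\ \text{all zeros of }B_0\text{ in }\D\cap k_0^{-1}(\mathbb Z+\mathrm i\mathbb Z)\big\},
\]
where $B_0$ is a Blaschke product. This family has at most $L^{2+o(1)}$ elements. Algorithm~\ref{alg} scans it by increasing degree.

\begin{algorithm}[ht]
\caption{Separation by Blaschke products}\label{alg}
\textbf{Input:} $Y$: data, $\bm\tau$: sampling points, $r$: rank
\begin{algorithmic}[1]
\State Fit each column of $Y$ by a polynomial of degree $\lceil L^2\rceil$ in least squares; call the row of fits $P(t)$.
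\State Let $V\in\R^{n\times r}$ hold the $r$ leading right singular vectors of $P(\bm\tau)$. For $v\in\R^r$ put $f_v=P(\cdot)Vv$.
\State For $B\in\cB$ form the $r\times r$ matrix $M_B$ with $M_Bv=\big(\Lambda_{f_v}(w^kB)\big)_{k=0}^{r-1}$. Put $\delta=L^4e^{-L}$.
\For{$l=1,\dots,r$}
\State Let $\Pi$ be the orthogonal projector onto $\{v_1,\dots,v_{l-1}\}^\perp$.
\State Find $B\in\cB$ of least degree for which a real unit vector $v$ satisfies $L\|\Pi v\|^2\ge1+\delta^{-2}\|M_Bv\|^2$.
\State $v_l\leftarrow v$
\EndFor
\State $\hat A\leftarrow P(\bm\tau)V(v_1,\dots,v_r)$ and $\hat X^\top\leftarrow(v_1,\dots,v_r)^{-1}V^\top$.
\State Scale the columns of $\hat X$ to sum to one, counterscale $\hat A$, and set negative entries to zero.
\State \textbf{return} $\hat A,\hat X$
\end{algorithmic}
\end{algorithm}

The test in line 6 is a symmetric eigenvalue problem of size $r$. If a step cannot be carried out, the output is arbitrary; we show that this does not happen for large $m$.

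\begin{lemma}\label{lem:linear}
Almost surely, for each $C_0$, uniformly over $\beta\in\R^r$ and over $B\in\cB$ of degree at most $C_0L$,
\[
\big\|\big(\Lambda_{s_\beta}(w^kB)\big)_{k=0}^{r-1}\big\|=e^{o(L)}\max_i|\beta_i|\,\|B\|_{K_i}.
\]
\end{lemma}
\begin{proof}
The upper bound follows from $|\Lambda_{s_i}(w^kB)|\le C\|B\|_{U_i}$ and Lemma~\ref{lem:bw}.

For the lower bound, fix $i$ and $B$, and condition on the other sources. Choose a polynomial $q$ of degree less than $r$, with a unit coefficient vector, such that $\Lambda_{s_j}(qB)=0$ for all $j\ne i$. For every $\beta$, the norm in the statement is at least $|\beta_i||\Lambda_{s_i}(qB)|$. Apply Lemma~\ref{lem:small}, with $N=1$, to the variable $\xi_{ik}$ whose index attains $|qB|_i$. It gives
\[
|\Lambda_{s_i}(qB)|\ge e^{-\epsilon\bar L}|qB|_i
\]
outside an event of probability $Ce^{-\epsilon\bar L/4}$. These probabilities are summable over $i$, $B\in\cB$ and the integer $\bar L$.

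It remains to remove $q$. Since $q$ has fewer than $r$ zeros, every point of $K_i$ is the center of a circle in $U_i$ that stays at distance $c$ from them. On this circle $|q|\ge c'$, where $c$ and $c'$ depend only on $r$, $K_i$ and $U_i$. The maximum principle and Lemma~\ref{lem:bw} give $\|B\|_{K_i}\le C\|qB\|_{U_i}\le e^{o(L)}|qB|_i$.
\end{proof}

\begin{theorem}\label{thm:algo}
Under the assumptions of Theorem~\ref{thm:main}, the output of Algorithm~\ref{alg} satisfies \eqref{eq:rate} in the same almost sure sense. The algorithm uses $(mn+nr^3)(\log m)^{O(1)}$ arithmetic operations, with eigenvalue and singular value decompositions counted at their usual cost.
\end{theorem}
\begin{proof}
Line 1 recovers each noiseless mixture with uniform error $o(\delta)$; see the Appendix. By \eqref{eq:rank}, $VV^\top$ is within $o(\delta)$ of the projector onto the range of $X$. So $G=X^\top V$ and its inverse are bounded, and $\|f_v-s_{Gv}\|_T=o(\delta)$ uniformly over unit vectors $v$. Thus $M_Bv$ differs by $o(\delta)$ from the vector in Lemma~\ref{lem:linear} with $\beta=Gv$.

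We show by induction that $v_1,\dots,v_l$ are within $e^{-\gamma L+o(L)}$ of $l$ distinct lines $\R G^{-1}e_j$. Consider round $l$, and let $j$ be any index not yet found. Given $\epsilon>0$, \eqref{eq:tsuji} provides a fixed nonconstant Blaschke product $B_0$ with $\log\|B_0\|_{K_j}<-\deg B_0/(\kappa_j+\epsilon)$. For large $m$ this inequality survives rounding the zeros to the grid. Taking a power, we find $B\in\cB$ with
\[
\|B\|_{K_j}\le e^{-(1+\epsilon)L},\qquad\deg B\le(1+\epsilon)(\kappa_j+\epsilon)L+O(1).
\]
The unit vector $v$ along $G^{-1}e_j$ has $\|M_Bv\|\le\delta$ by Lemma~\ref{lem:linear}, and $\|\Pi v\|\ge c$ by induction. It passes the test. So line 6 succeeds, and the selected $B$ has degree at most $\kappa_jL+o(L)$ for every $j$ not yet found.

Let $v$ now be the selected vector and $\beta=Gv$. The test gives $\|\Pi v\|\ge L^{-1/2}$. Since $\|\Pi G^{-1}e_i\|\le e^{-\gamma L+o(L)}$ for the indices already found, some new index $j$ has $|\beta_j|\ge cL^{-1/2}$. The test also gives $\|M_Bv\|\le\delta\sqrt L$. By Lemma~\ref{lem:linear},
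\[
|\beta_i|\,\|B\|_{K_i}\le e^{-L+o(L)}\quad\text{for all }i.
\]
In particular $\|B\|_{K_j}\le e^{-L+o(L)}$. As in Step 5 above, Lemma~\ref{lem:blaschke}(b) yields $|\beta_i|\le e^{-\gamma_{ij}L+o(L)}$ for $i\ne j$. This completes the induction.

After a permutation, $Q=G(v_1,\dots,v_r)$ is within $e^{-\gamma L+o(L)}$ of a bounded diagonal matrix with bounded inverse. Before rescaling, $\hat A$ and $\hat X^\top$ are within $O(\delta)$ of $AQ$ and $Q^{-1}X^\top$. Rescaling removes the diagonal factor, and clipping cannot increase the error. This proves \eqref{eq:rate}.

For the cost, work with the coefficients of the fits in a polynomial basis orthonormal on $\bm\tau$. Lines 1 and 2 then cost $mnL^{O(1)}$. Each entry of $M_B$ is a sum of $O(L^2)$ products of a Chebyshev coefficient and a Taylor coefficient of $B$. There are at most $r|\cB|$ eigenvalue problems of size $r\le n$, and the last lines fit within the stated bound.
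\end{proof}

\section{Discussion}
The condition of Theorem~\ref{thm:main} does not ask for private singularities. If $E_1,E_2,E_3$ are disjoint closed discs in $\D$ with real centers, it holds for the three sets $E_1\cup E_2$, $E_1\cup E_3$ and $E_2\cup E_3$. A linear combination of two sources can cancel a shared simple pole, but generically it cannot cancel a shared continuum of singularities.

The exponent can be explicit. Let $K_j=\{w:[w,p_j]\le\epsilon\}$ with distinct real centers $p_j$. Then $\omega_j(w)=\log[w,p_j]/\log\epsilon$ outside $K_j$, and
\[
\gamma_{ij}=1-\frac1{\log\epsilon}\log\frac{[p_i,p_j]+\epsilon}{1+\epsilon[p_i,p_j]}.
\]
This is positive however much the discs overlap. It tends to $1$, the parametric value, as they shrink to single poles.

By \eqref{eq:fit}, the product $AX^\top$ is estimated at the rate $m^{-1/2+o(1)}$, while the factors converge more slowly. Moreover $\gamma$ is a minimum over pairs, so it can only decrease when sources are added. This agrees qualitatively with the experiments of \cite{source}, where R-NMF filters the noise well but recovers the sources poorly at larger ranks.

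The results have limits. They are asymptotic, and the terms $o(1)$ depend on the sources, the sets, the amplitudes and the rank. They may decay slowly, in particular for Algorithm~\ref{alg}, which we have not tested numerically. The results are also generic, and say nothing about one prescribed line shape, such as an unperturbed Gaussian peak. Finally, Theorem~\ref{thm:main} concerns approximate global minimizers. We do not claim that Algorithm~\ref{alg} or the local methods of \cite{source} compute one.

\section{Conclusion}
The identifiability of R-NMF does not depend on the sources being rational. For generic analytic sources, least squares with a penalty on the degrees separates them whenever their singular sets are not nested. It does so with the optimal exponent, and the same exponent is reached in nearly linear time at every fixed rank. Sources with singularities on the sampling interval, and guarantees for block-coordinate methods, remain open.

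\appendix
\textbf{Proof of Lemma~\ref{lem:noise}:} By homogeneity, assume that $R(\bm\tau)$ has Euclidean norm $1$, and write $R=h/g$ with $g>0$ on $T$. The signs of the numbers $h(\tau_a)-(k/m)g(\tau_a)$, for $1\le a\le m$ and integers $|k|\le m$, determine each sample within $1/m$. These numbers are $m(2m+1)$ linear forms in $2d+2$ coefficients, so they have at most $m^{C(d+1)}$ sign patterns. Choosing one function for each pattern that occurs gives a Euclidean $m^{-1/2}$-net of at most that many unit vectors.

A Gaussian tail bound and a union bound over $d<m$ show that, with probability at least $1-m^{-2}$, we have $|z^\top v|\le C\sqrt{(d+1)L}$ on all these nets, and $\|z\|\le2\nu\sqrt m$. Passing from a net point to $R(\bm\tau)$ adds at most $2\nu$. For $d\ge m$, Cauchy--Schwarz suffices. Borel--Cantelli concludes the proof.

\textbf{Accuracy of line 1 of Algorithm~\ref{alg}:} Let $M=\lceil L^2\rceil$. Let $f$ be a noiseless mixture and $P$ its fit, and let $P^\circ$ be a polynomial of degree $M$ with $\|f-P^\circ\|_T\le Ce^{-cM}$. The normal equations and Lemma~\ref{lem:noise} give $\|P-P^\circ\|_m=O(L^{3/2}e^{-L})$. By Markov's inequality for derivatives, a polynomial of degree $M$ is at least half its maximum, in modulus, on an interval of length $1/(2M^2)$. This interval contains at least $cm/M^2$ sampling points. Hence $\|P-P^\circ\|_T\le CM\|P-P^\circ\|_m$, and $\|P-f\|_T=O(L^{7/2}e^{-L})=o(L^4e^{-L})$.

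\end{document}
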